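# Compositional Extrapolation without Coordinates: Additive Energies and Additive Mixtures Are the Only Options

Claude

*Autonomous unpublished manuscript*

## Abstract

Additive energy models predict the distribution of an unseen combination of factors from three observed combinations. This prediction does not depend on the coordinates in which the observations are recorded. We ask which other models share this property.

In observation dimension at least three, we show that there is exactly one other, which adds densities instead of energies. We consider any class of models that extrapolates consistently, fits all sufficiently weak effects, and is invariant under diffeomorphisms. On distributions with bounded likelihood ratios, every such class coincides with one of the two. We do not assume additivity, symmetry between the factors, or any continuity or measurability of the extrapolation rule.

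**Keywords:** Compositional Generalization, Additive Energy Models, Invariance, Information Geometry

## 1 Introduction

Compositional generalization requires a model to describe combinations of factors that are absent from its training data. Mahajan [2024, Chapter 4] obtains such guarantees for *additive energy models*,

$$p(x|z)=\frac{1}{B(z)}\exp\Big(-\sum_{i=1}^{d_z}E_i(x,z_i)\Big).$$

The elementary step of that analysis fills the missing corner of a $2\times2$ grid of factor values:

$$p(x|1,1)\propto\frac{p(x|0,1)\,p(x|1,0)}{p(x|0,0)}.\tag{1}$$

The earlier chapters of the same work view observations as the image of latent variables under an unknown mixing function. Rule (1) is indifferent to that function, since it commutes with every diffeomorphism of the observation space. Additive decoders [Lachapelle et al., 2023] do not have this property, because they add in a particular system of pixel coordinates.

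This suggests a question: **if extrapolation has to work whatever the mixing function is, are we forced to use additive energies?**

**Contributions.**

- We classify the model classes that extrapolate consistently, fit weak effects, and do not depend on coordinates. For $d_x\ge3$, they add either energies or densities (Theorem 4.1).
- We assume nothing about how the prediction varies with the training distributions. The rule may be discontinuous, may treat the factors differently, and need only be defined for weak effects.
- We show that a single example in which two factors act on independent latent blocks selects additive energies (Corollary 4.2).

## 2 Background & Literature Review

**Compositional generalization.** Mahajan et al. [2025] determine exactly which unseen combinations can be reached once additive energies are assumed. Bradley et al. [2025] observe and use the equivariance of product rules such as (1). These works start from the model. We derive the model from the invariance.

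**Uniqueness in information geometry.** Chentsov [1982] classified the affine connections that are invariant under Markov embeddings between finite sample spaces. Only the exponential and mixture connections among them are flat, and they correspond to our two classes. Ay et al. [2015] extend Chentsov's uniqueness theory to general sample spaces, using invariance under sufficient statistics and a continuity assumption.

The closest result to ours is due to Bauer et al. [2016]. They show that diffeomorphism invariance on one closed manifold singles out the Fisher–Rao metric among smooth metrics, and we borrow their use of localized volume-preserving flows. These results concern tensors or connections. Our object is an arbitrary set of quadruples of densities, so there is no infinitesimal structure to start from.

**Other rules for a missing corner.** The same completion problem occurs in difference-in-differences. There, rule (1) is odds-ratio equi-confounding [Park and Tchetgen Tchetgen, 2022]. Roth and Sant'Anna [2023] show that adding distributions is equivalent to parallel mean trends under every monotone transformation of a scalar outcome. Athey and Imbens [2006] give a further invariant rule for scalar outcomes. Prade and Richard [2026] and Murena [2026] propose particular analogical proportions between distributions. We are not aware of an earlier classification of invariant rules without regularity assumptions.

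## 3 Problem Setup

Let $\mathcal P$ be the set of positive $C^\infty$ probability densities on $\mathbb R^{d_x}$. We write $\phi p$ for the pushforward of $p$ by a $C^\infty$ diffeomorphism $\phi$.

A **table** $(p,q;r,s)\in\mathcal P^4$ lists the distributions on a $2\times2$ grid. Its rows are $(p,q)$ and $(r,s)$, and its columns are $(p,r)$ and $(q,s)$. We measure distances by

$$\Delta(p,q)=\sup_x|\log q(x)-\log p(x)|,$$

and call a finite collection of densities **bounded** if its diameter is finite.

A **model class** is any set $\mathcal M$ of tables. We write $(p,q)\sim(r,s)$ when $(p,q;r,s)\in\mathcal M$. Informally, this means that the column factor has the same effect in both rows.

**Assumption 3.1 (Consistency).** The relation $\sim$ is symmetric and transitive, and so is the analogous relation between columns.

Symmetry says that the values of a factor can be relabeled. Transitivity lets us fill a larger grid one square at a time. For columns, it states that $(p,q)\sim(r,s)$ and $(q,q')\sim(s,s')$ imply $(p,q')\sim(r,s')$.

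**Assumption 3.2 (Extrapolation).** For any $p,q,r$, there is at most one $s$ with $(p,q;r,s)\in\mathcal M$.

**Assumption 3.3 (Weak effects can be fitted).** There is $\epsilon>0$ such that some $s$ exists whenever $\Delta(p,q)<\epsilon$ and $\Delta(p,r)<\epsilon$.

**Assumption 3.4 (Invariance).** If $(p,q;r,s)\in\mathcal M$, then $(\phi p,\phi q;\phi r,\phi s)\in\mathcal M$ for every diffeomorphism $\phi$.

The additive energy class and the additive mixture class satisfy all four assumptions:

$$\mathcal M_{\rm en}=\{ps/(qr)\text{ is constant}\},\qquad \mathcal M_{\rm mix}=\{p+s=q+r\}.$$

**Remark.** Let $L$ be any injective map from $\mathcal P$ to a group, possibly noncommutative. The equation $L(p)^{-1}L(q)=L(r)^{-1}L(s)$ defines a class satisfying Assumptions 3.1 and 3.2. The setup therefore covers vector arithmetic on any injective embedding of distributions, as well as composition of transport maps from a reference distribution.

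## 4 Characterizing Invariant Extrapolation

**Theorem 4.1 (Energies or mixtures).** *Let $d_x\ge3$, and let $\mathcal M$ satisfy Assumptions 3.1–3.4. Then $\mathcal M$ has the same bounded tables as $\mathcal M_{\rm en}$, or the same bounded tables as $\mathcal M_{\rm mix}$.*

*If $\mathcal M$ is also closed in $\mathcal P^4$ for total variation, then $\mathcal M=\mathcal M_{\rm en}$ or $\mathcal M=\mathcal M_{\rm mix}$.*

**Corollary 4.2 (Additive energies are forced).** *Under the assumptions of the first part of Theorem 4.1, suppose that one of the following holds:*

- *Every bounded triple extends to a bounded table in $\mathcal M$.*
- *$\mathcal M$ contains one bounded table generated by $x=g(y_1,y_2)$, where $g$ is a diffeomorphism, the blocks $y_1,y_2$ are independent in each cell, and the law of $y_i$ depends on $z_i$ alone and changes with it.*

*Then a bounded family $\{p(\cdot|z):z\in[m]^{d_z}\}$ has all its two-factor tables in $\mathcal M$ if and only if it is an additive energy model.*

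**Proof sketch.** The complete proofs are in Appendix A.

The symmetries of the two rows of a table generate a group that preserves their common effect. This group cannot be too large, or extrapolation would not be unique. That restriction gives differential equations in $x$, although the rule itself has no assumed regularity.

Solving these equations for generic tables gives $s^\lambda=aq^\lambda+br^\lambda-cp^\lambda$, or its logarithmic analogue when $\lambda=0$. At this stage the constants may depend arbitrarily on the table. Consistency makes $\lambda$ universal and turns the coefficient ratios into invariant multiplicative cocycles, which we show to be trivial. Normalization then leaves only $\lambda=0$ and $\lambda=1$.

**Each assumption is needed.**

- The rule $s\propto(\sqrt q+\sqrt r-\sqrt p)^2$, used when the bracket is positive, satisfies everything except Assumption 3.1.
- The class of all tables satisfies everything except Assumption 3.2.
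- The additive embedding $L(p)=\sqrt p$ satisfies everything except Assumption 3.3.
- The additive embedding $L(p)=\sqrt{p/p(x_0)}$ satisfies everything except Assumption 3.4. It is even invariant under all diffeomorphisms fixing the point $x_0$.

**The theorem fails for scalar observations.** For $d_x=1$, the changes-in-changes rule $F_s=F_q\circ F_p^{-1}\circ F_r$ on distribution functions [Athey and Imbens, 2006] satisfies all four assumptions. It differs from both classes on bounded tables, because it is not symmetric in $q$ and $r$. For $d_x\ge3$, Theorem 4.1 rules out every such dependence on the order of the factors.

## 5 Conclusion

We showed that the additive energy assumption can be derived from consistency, expressivity for weak effects, and indifference to the mixing function, with additive mixtures as the only alternative. A different extrapolation rule, for example one designed for occlusion, must give up one of our assumptions.

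Our analysis has three limitations. It does not settle $d_x=2$. It concerns smooth densities with a common support, and reaches unbounded likelihood ratios only for closed classes. Finally, it is a population result and does not address approximate invariance.

## Appendix A: Supplementary Material

### A.1 Useful definitions and lemmas

Put $n=d_x\ge3$. The problem does not depend on coordinates, so we replace $\mathbb R^n$ by the open unit ball $\mathcal X$.

By Assumptions 3.1 and 3.2, *any* three corners of a table in $\mathcal M$ determine the fourth. The class of transposed tables satisfies the same assumptions, so every statement about rows has a counterpart for columns.

Capital letters denote scores: $P=\nabla\log p$, $Q=\nabla\log q$, and so on. Affine relations between scores at a point are invariant under diffeomorphisms, since they involve only differentials of log ratios.

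**Adapted coordinates.** Take a density and one or two functions with independent differentials at a point $\xi$. There are coordinates centered at $\xi$ in which the density is $dx$ and the functions are the first coordinates, up to constants. To obtain them, complete the functions to a chart and replace $x_n$ by the integral of the density along $x_n$.

For $F$ compactly supported in such a chart, define

$$X_F^{jk}=(\partial_kF)\partial_j-(\partial_jF)\partial_k .$$

Its flow preserves $dx$ and all coordinates other than $x_j,x_k$. The letter $\chi$ denotes a cutoff equal to one near the point under consideration.

**Lemma A.1 (Local symmetries).** *If $d\log(q/p)\neq0$ at $\xi$, then every vector in its kernel is the value at $\xi$ of a vector field with arbitrarily small support whose flow fixes $p$ and $q$.*

*Proof.* Use coordinates adapted to $p$ and $\log(q/p)$. For $j\ge2$, choose $k\ge2$ with $k\ne j$. The field $X^{jk}_{\chi x_k}$ equals $\partial_j$ near $\xi$. Take linear combinations of these fields. ∎

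We need three notions of nondegeneracy:

- A pair of densities is **regular** if their scores agree only at isolated points.
- A triple is **regular** if its scores are affinely independent on a connected dense open set.
- A density $m$ is **generic over** a finite set $\mathcal F\subset\mathcal P$ if, for all $p,q\in\mathcal F$, the pair $(p,m)$ is regular and the set $\{x:M(x)\in\operatorname{aff}(P(x),Q(x))\}$ is covered by countably many smooth curves.

A closed set covered by countably many points and smooth curves has connected dense complement when $n\ge3$. Hence a generic $m$ forms a regular triple with every regular pair in $\mathcal F$.

**Lemma A.2 (Generic perturbations).** *Let $\Delta(p_0,r_0)<\infty$, and let $h$ range over small polynomials of degree at most two with $\int hp_0=0$. Consider either of the families*

$$m_h\propto r_0(1+h),\qquad m_h=r_0+hp_0.$$

*For every $x$, the map $h\mapsto M_h(x)$ is a submersion. For every finite $\mathcal F$, almost every $m_h$ is generic over $\mathcal F$.*

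*Proof.* Given $x$ and a vector $e$, the polynomial $\langle e,\cdot-x\rangle-c|\cdot-x|^2$ has $p_0$-mean zero for a suitable $c$. It vanishes at $x$ and has gradient $e$ there. Differentiating $M_h(x)$ in this direction gives a positive multiple of $e$, which proves the first claim.

The maps

$$(h,x)\mapsto M_h(x)-P(x),\qquad (h,x,\tau)\mapsto M_h(x)-(1-\tau)P(x)-\tau Q(x)$$

are therefore submersions. By parametric transversality, zero is a regular value of both for almost every fixed $h$. Their zero sets then have dimensions zero and one. ∎

In particular, generic densities exist arbitrarily $\Delta$-close to any density. We can also require the score at a given point to avoid finitely many proper affine subspaces.

We use Moser's theorem [Moser, 1965] in its compactly supported form. *If two positive smooth densities on a connected open subset of $\mathbb R^n$ differ by a compactly supported function of integral zero, then a compactly supported diffeomorphism of that set carries one to the other.* The next lemma is a relative version of a theorem of Greene and Shiohama [1979], proved by their exhaustion method.

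**Lemma A.3 (Transport).** *Let $t'<t<0$, and suppose that $p,q\in\mathcal P$ agree on $\{x_1\le t\}$. Then $\phi p=q$ for a diffeomorphism $\phi$ that is the identity on $\{x_1\le t'\}$. Taking $t=-1$ shows that diffeomorphisms act transitively on $\mathcal P$.*

*Proof.* The set $C=\mathcal X\cap\{x_1>t\}$ has the same mass under $p$ and $q$. Choose concentric balls $B_k$ increasing to $\mathcal X$ so that the numbers

$$\mu_k=\begin{cases}p(C\cap B_k),&k\text{ even},\\ q(C\cap B_k),&k\text{ odd}\end{cases}$$

increase strictly.

Use radial cutoffs to interpolate between $p$ near the even spheres and $q$ near the odd spheres. Modify the result on a compact subset of each open shell of $C$ to give that shell the required positive mass. We obtain $m\in\mathcal P$ that equals $p$ outside $C$ and satisfies $m(C\cap B_k)=\mu_k$.

Cut $\mathcal X\cap\{x_1>t'\}$ along the even spheres. Each piece is connected, and on it $m-p$ has compact support and integral zero. The diffeomorphisms supplied by Moser's theorem glue to carry $p$ to $m$. Cutting along the odd spheres carries $m$ to $q$. ∎

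The next proof uses the classical infinite repetition trick [Anderson, 1958].

**Lemma A.4 (Invariant cocycles are trivial).** *Let $\kappa(p,q)\in\mathbb R\setminus\{0\}$ be defined for $\Delta(p,q)<\epsilon$ and invariant under diffeomorphisms. Suppose that*

$$\kappa(p,q)\kappa(q,r)=\kappa(p,r)$$

*for all triples of diameter less than $\epsilon$. Then $\kappa\equiv1$.*

*Proof.* **Step 1 - Extending to bounded pairs.** Subdivide the segment from $p$ to $q$ finely and multiply the values of $\kappa$ along it. Refinement does not change the product. Subdividing the convex hull of a bounded triple into small triangles proves the cocycle identity for this extension. The extension is also invariant.

**Step 2 - Passing to a homomorphism.** Let $o$ be the uniform density. Let $\Gamma$ be the group of diffeomorphisms for which $J_\phi=\log|\det D\phi|$ is bounded. Invariance and the cocycle identity show that $\omega(\phi)=\kappa(o,\phi o)$ is a homomorphism from $\Gamma$ to the abelian group $\mathbb R\setminus\{0\}$.

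By transitivity, it suffices to prove $\kappa(o,q)=1$ whenever $\Delta(o,q)<\infty$. For $t>-1$ close to $-1$, choose $m\in\mathcal P$ at finite distance from $o$ that equals $o$ on $\{x_1\le t\}$ and $q$ on $\{x_1\ge-t\}$.

Lemma A.3 and its mirror image give $\phi_1o=m$ and $\phi_2m=q$. Both maps belong to $\Gamma$, and each is the identity on a nonempty cap of the ball. It remains to show that $\omega(\phi)=1$ for every such $\phi$.

**Step 3 - Infinite repetition.** Let $K$ be the closure in $\overline{\mathcal X}$ of the complement of the cap. Choose a hyperbolic Möbius automorphism $\sigma$ of the ball whose two boundary fixed points lie outside $K$. After replacing $\sigma$ by a power, the sets $\sigma^kK$, $k\ge0$, are disjoint. They shrink geometrically to a boundary point, so they form a locally finite family in $\mathcal X$. Hence

$$\Phi=\prod_{k\ge0}\sigma^k\phi\sigma^{-k}$$

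is a diffeomorphism. For $x\in K\cap\mathcal X$,

$$J_\Phi(\sigma^kx)=J_\phi(x)+\sum_{j<k}\big[J_\sigma(\sigma^j\phi x)-J_\sigma(\sigma^jx)\big].$$

The function $J_\sigma$ is Lipschitz on $\overline{\mathcal X}$, and the diameters of $\sigma^jK$ are summable. Thus $\sigma,\Phi\in\Gamma$. The identity $\Phi=\phi\,\sigma\Phi\sigma^{-1}$ gives $\omega(\phi)=1$. ∎

### A.2 The local form of a table

Fix $(p,q;r,s)\in\mathcal M$, and set

$$u=\log(q/p),\qquad v=\log(r/p),\qquad w=\log(s/p).$$

Let $H$ be the set of diffeomorphisms $\phi$ with $(\phi p,\phi q)\sim(p,q)$. By Assumptions 3.1 and 3.4, $H$ is a group. It contains every diffeomorphism fixing both $p,q$, and every diffeomorphism fixing both $r,s$. By Assumption 3.2, an element of $H$ that fixes $p$ also fixes $q$.

**Lemma A.5 (Level sets cannot be tilted).** *Suppose that $\psi\in H$ fixes $\xi$, that $\psi p=p$ near $\xi$, and that $du(\xi)\neq0$. Then $\psi^*du$ is proportional to $du$ at $\xi$.*

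*Proof.* Take $Y\in\ker du(\xi)$ and a flow $\phi_t$ from Lemma A.1 with velocity $Y$ at $\xi$. The flow $\psi\phi_t\psi^{-1}$ lies in $H$ and fixes $\psi p$. We may choose its support inside the region where $\psi p=p$. It then fixes $p$, and hence $q$. Therefore $du(D\psi\,Y)=0$. ∎

**Lemma A.6 (Coplanar scores).** *At every point, $P,Q,R,S$ are affinely dependent.*

*Proof.* Suppose instead that $du,dv,dw$ are independent at $\xi$. Choose adapted coordinates with $r=dx$, $x_1=v$ and $x_2=w-v$, up to constants. After relabeling the other coordinates, $\partial_3u(\xi)\ne0$.

Let $\psi$ be the time-one map of $X_F^{31}$, with $F=\chi x_1^2/2$. It fixes $r$ and $s$, so $\psi\in H$. Near $\xi$ it is the shear $x_3\mapsto x_3+x_1$, which preserves $p=e^{-v}r$. However, at $\xi$ we have $\psi^*du=du+(\partial_3u)\,dv$. This contradicts Lemma A.5. ∎

Let $O=\{du\wedge dv\ne0\}$. By Lemma A.6, there are smooth functions $\alpha,\beta$ on $O$ with $dw=\alpha\,du+\beta\,dv$. Equivalently,

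$$S=\alpha Q+\beta R-\gamma P,\qquad \gamma=\alpha+\beta-1.\tag{2}$$

**Lemma A.7 (Differential equations).** *On $O$,*

$$d\beta\wedge d(w-v)=0,\qquad d\alpha\wedge d(w-u)=0.$$

*Proof.* By transposition it suffices to prove the first equation. It holds in the interior of $\{\beta=1\}$, so by continuity we may work where $\beta\ne1$.

Choose adapted coordinates on a cube with $p=dx$, $x_1=u$ and $x_2=w-v$, up to constants. Then $v=V(x_1,x_2)$ for a smooth function $V$, and

$$r=e^Vdx,\qquad \partial_2V=\frac1{\beta-1}.$$

We must show that $\partial_1\partial_2V=0$. Suppose this fails. After moving the origin, we may assume that $\partial_1V$ and $\partial_1\partial_2V$ are both nonzero there.

**Step 1 - Lifting planar maps to $H$.** Let $\theta$ be a germ of a diffeomorphism between two points of the coordinate square in the $(x_1,x_2)$-plane. Suppose that it preserves $x_1$ and increases in $x_2$. The straight-line isotopy from the identity to $\theta$ is generated, near the moving point, by a field $b_t(x_1,x_2)\partial_2$.

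Take $F=\chi_tb_tx_3$, where $\chi_t$ follows the moving point. Near that point,

$$X_F^{23}=b_t\partial_2-x_3(\partial_2b_t)\partial_3.$$

The resulting time-one map fixes $p,q$, keeps the moving point in the plane, and acts nearby on $(x_1,x_2)$ by $\theta$. Its log Jacobian is zero.

If $\theta$ instead preserves $x_2$ and increases in $x_1$, use $e^{-V}X_F^{13}$ with $F=\chi_te^Vb_tx_3$. This lift fixes $r,s$. Its log Jacobian near the source point is therefore $V-V\circ\theta$. Both kinds of lift belong to $H$.

**Step 2 - Composing three lifts.** Fix a small $\delta\ne0$. By the implicit function theorem, the equation

$$V(y,2x_2)=V(x_1+\delta,2x_2)-V(x_1+\delta,x_2)+V(x_1,x_2)\tag{3}$$

has a smooth solution $y(x_1,x_2)$ near the origin with $y(x_1,0)=x_1$. At the origin,

$$\partial_1y=1,\qquad \partial_2y=\frac{\partial_2V(\delta,0)-\partial_2V(0,0)}{\partial_1V(0,0)}\neq0.$$

Let $\psi\in H$ be the composition of the lifts of

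$$(x_1,x_2)\mapsto(x_1+\delta,x_2)\mapsto(x_1+\delta,2x_2)\mapsto(y(x_1,x_2),2x_2).$$

It fixes the origin. By (3), the three log Jacobians sum to zero, so $\psi p=p$ near the origin. But $\psi^*du=dy$ is not proportional to $du=dx_1$ there. This contradicts Lemma A.5. ∎

**Lemma A.8 (Power law).** *On each connected component of $O$, there are constants $\lambda\in\mathbb R$ and $a,b,c\ne0$ such that*

$$\alpha=a(q/s)^\lambda,\qquad\beta=b(r/s)^\lambda,\qquad\gamma=c(p/s)^\lambda.\tag{4}$$

*Proof.* We first show that $O'=\{\alpha\beta\gamma\ne0\}$ is dense in $O$.

If $\alpha=0$ on an open set, then $dw=\beta\,dv$ there. Flows supported there that fix $p,r$ must fix $s$, and hence $q$. By Lemma A.1, $du$ vanishes on $\ker dv$, which is impossible on $O$. The case $\beta=0$ follows by transposition. If $\gamma=0$ on an open set, then $d(w-v)=\alpha\,d(u-v)$ there. Flows supported there that fix $q,r$ must fix $s$, and hence $p$. Thus $du$ vanishes on $\ker d(u-v)$, which is again impossible.

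On $O'$ we have

$$d(w-u)\wedge d(w-v)=-\gamma\,du\wedge dv\neq0.$$

By Lemma A.7, locally $\alpha=A(w-u)$ and $\beta=B(w-v)$ for smooth functions $A,B$. Taking the exterior derivative of $dw=\alpha\,du+\beta\,dv$ gives

$$\frac{A'}{A}(w-u)=\frac{B'}{B}(w-v).$$

The two arguments vary independently, so both sides equal a constant $-\lambda$. This proves the formulas for $\alpha$ and $\beta$. The formula for $\gamma$ follows from

$$d\gamma=-\lambda\big[\alpha(dw-du)+\beta(dw-dv)\big]=-\lambda\gamma\,dw.$$

The constants are locally unique, so they are fixed on each component of $O'$. By (4), $\alpha\beta\gamma$ cannot vanish on the closure of such a component in $O$. Each component of $O'$ is therefore open and closed in $O$. Density gives $O'=O$. ∎

### A.3 Determining the constants

**Lemma A.9 (The ratio attached to a row).** *Let $\Delta(p,q)<\epsilon$ and $P(x)\ne Q(x)$. There are tables in $\mathcal M$ with top row $(p,q)$ and $x\in O$, and they all give the same value*

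$$\rho_{p,q}(x):=\alpha(x)/\gamma(x).$$

*If $\{p,q,m\}$ has diameter less than $\epsilon$, then wherever $P,Q,M$ are affinely independent,*

$$\rho_{p,q}\,\rho_{q,m}=\rho_{p,m}.\tag{5}$$

*Proof.* All scores are evaluated at $x$. Existence follows from Lemma A.2 and Assumption 3.3.

Given two such tables, choose a density $t$ close to $p$ whose score avoids both of their planes. Complete it to $(p,q;t,t')\in\mathcal M$, with coefficients $\alpha',\beta',\gamma'$. Let $(r,s)$ be either of the original bottom rows. Then $(r,s)\sim(t,t')$, so $R,S,T,T'$ are affinely dependent.

In the affine frame $(P,Q,R,T)$, the points $S$ and $T'$ have coordinates $(-\gamma,\alpha,\beta,0)$ and $(-\gamma',\alpha',0,\beta')$. Dependence forces $\alpha/\gamma=\alpha'/\gamma'$. Thus the two original tables give the same ratio.

For (5), choose $r$ close to $p$ with $R\notin\operatorname{aff}(P,Q,M)$. Complete the tables $(p,q;r,s)$ and $(p,m;r,s')$, so that

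$$S=\alpha Q+\beta R-\gamma P,\qquad S'=\alpha'M+\beta'R-\gamma'P.$$

Column consistency gives $(q,m;s,s')\in\mathcal M$. Coplanarity of its scores forces $\beta/\gamma=\beta'/\gamma'$. Hence

$$\frac{S'}{\gamma'}=\frac S\gamma+\rho_{p,m}M-\rho_{p,q}Q.$$

The scores $Q,M,S$ are affinely independent, so this is equation (2) for $(q,m;s,s')$, up to scale. Reading off its ratio proves (5). ∎

The function $\rho_{p,q}$ is continuous on $\{P\ne Q\}$, because it is locally computed from a single table.

**Lemma A.10 (A universal exponent).** *There is one $\lambda\in\mathbb R$ such that $\rho_{p,q}=(q/p)^\lambda$ on $\{P\neq Q\}$ whenever $\Delta(p,q)<\epsilon$. The analogous ratio for columns satisfies the same formula with the same $\lambda$.*

*Proof.* First let $(p,q)$ be regular. Choose a generic $r$ close to $p$ and complete the table. Its set $O$ is connected and dense, so (4) and continuity give

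$$\rho_{p,q}=\kappa(p,q)(q/p)^\lambda\tag{6}$$

for a nonzero constant $\kappa(p,q)$.

The exponent is determined by the top row. By transposition it is also determined by the left column. For two regular pairs $(p,q)$ and $(p,q')$ we can use the same generic $r$, so the exponent depends only on $p$, and it is the same for rows and columns. Invariance and Lemma A.3 make it independent of $p$.

Now take any $p\ne q$ with $\Delta(p,q)<\epsilon$. Choose $m$ generic over $\{p,q\}$, keeping the diameter below $\epsilon$. Equation (5) holds on a dense subset of $\{P\ne Q\}$. It proves (6) for this pair, with

$$\kappa(p,q)=\kappa(p,m)/\kappa(q,m).$$

The set $\{P\ne Q\}$ is nonempty, so (6) determines $\kappa(p,q)$ independently of $m$. It also shows that $\kappa$ is invariant.

Set $\kappa(p,p)=1$. For any triple of diameter less than $\epsilon$, a common generic $m$ gives the cocycle identity. Lemma A.4 yields $\kappa\equiv1$. The same argument applies to columns. ∎

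**Proposition A.11.** *There are $\mathcal M_*\in\{\mathcal M_{\rm en},\mathcal M_{\rm mix}\}$ and $\eta>0$ such that $\mathcal M$ and $\mathcal M_*$ give the same completion to every regular triple of diameter less than $\eta$.*

*Proof.* Complete a small regular triple in $\mathcal M$. Lemma A.10, applied to the top row and left column, gives $a=b=c$ in (4).

If $\lambda=0$, then $\gamma=\alpha+\beta-1$ forces $a=b=c=1$. Hence $dw=du+dv$ on a dense set, and so everywhere. The table belongs to $\mathcal M_{\rm en}$.

If $\lambda\ne0$, the same identity gives

$$s^\lambda=c\,(q^\lambda+r^\lambda-p^\lambda).$$

Since $s$ is normalized, this implies $\Delta(r,s)<\epsilon$ once the diameter of the triple is small enough. Swapping the rows in (2) gives

$$\rho_{r,s}=1/\beta=c^{-1}(s/r)^\lambda.$$

Lemma A.10 now gives $c=1$. Therefore

$$\int(q^\lambda+r^\lambda-p^\lambda)^{1/\lambda}\,dx=1.$$

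Regular triples are $\Delta$-dense, so this identity holds for all sufficiently small triples. Take $q=r=p(1+\tau h)$, where $h\neq0$ is smooth and bounded and $\int hp=0$. Then

$$\big(2(1+\tau h)^\lambda-1\big)^{1/\lambda}=1+2\tau h+(1-\lambda)\tau^2h^2+O(\tau^3).$$

Integrating against $p$ forces $\lambda=1$, and the table belongs to $\mathcal M_{\rm mix}$. ∎

### A.4 Proof of Theorem 4.1: Energies or Mixtures

Let $L(p)$ be $\log p$ modulo constants in the energy case, and $p$ in the mixture case. Then $\mathcal M_*$ is defined by $L(s)=L(q)+L(r)-L(p)$. In both cases, completing a triple of small diameter $\delta$ gives a table of diameter $O(\delta)$.

**Step 1 - Small tables of $\mathcal M_*$ belong to $\mathcal M$.** Let $(p,q;r,s)\in\mathcal M_*$ have sufficiently small diameter. Put $m=p(1+h)$, and define $m'$ by

$$L(m')=L(m)+L(r)-L(p).$$

Both families are covered by Lemma A.2. We can therefore choose a small $h$ for which $(p,m)$, $(r,m')$, $(m,q)$ and $(m',s)$ are all regular.

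Choose $t$ close to $p$ and generic over these six densities. For each of the four pairs, form the $\mathcal M_*$-table with that top row and lower left corner $t$. It lies in $\mathcal M$ by Proposition A.11.

The first two tables have the same bottom row, as do the last two. Hence $(p,m)\sim(r,m')$ and $(m,q)\sim(m',s)$. Column consistency gives $(p,q)\sim(r,s)$.

**Step 2 - Bounded tables of $\mathcal M_*$ belong to $\mathcal M$.** For $0\le i,j\le N$, define $p_{ij}$ by

$$L(p_{ij})=L(p)+\frac iN\big(L(r)-L(p)\big)+\frac jN\big(L(q)-L(p)\big).$$

These are densities: in the energy case the log ratios are bounded, and in the mixture case they are convex combinations of the four corners. Each cell has diameter $O(1/N)$, so Step 1 applies for large $N$. Transitivity along rows and columns gives the original table.

**Step 3 - If $\mathcal M$ is closed, it contains all of $\mathcal M_*$.** Let $0\le\chi_k\le1$ be compactly supported cutoffs increasing to one.

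For an energy table, write $f=q/p$ and $g=r/p$. Replace these by $\chi_kf+1-\chi_k$ and $\chi_kg+1-\chi_k$, and normalize the four entries. This gives bounded energy tables. They converge in total variation, by domination by the integrable function $(1+f)(1+g)p$.

For a mixture table, apply the linear map

$$m\mapsto\chi_km+\Big(\int(1-\chi_k)m\Big)p$$

to all four entries. This gives bounded mixture tables converging to the original one.

**Step 4 - The reverse inclusion.** Let $(p,q;r,s)\in\mathcal M$, and suppose that the table is bounded or that $\mathcal M$ is closed. Let $\phi$ be the flow, for a short time, of a compactly supported vector field $Y$. Put

$$A=L(\phi p)-L(p),\qquad B=L(\phi q)-L(q),\qquad C=L(\phi r)-L(r).$$

Write $m\oplus A$ for the density whose image under $L$ is $L(m)+A$. The increments are small and compactly supported, so all densities below exist. By Step 2 or Step 3,

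$$(\phi p,p)\sim(r\oplus A,r),\qquad(q,\phi q)\sim(s,s\oplus B).$$

Glue these to the original table along columns, and then apply the same inclusion once more:

$$(\phi p,\phi q)\sim(r\oplus A,s\oplus B)\sim\big(\phi r,\ s\oplus(B+C-A)\big).$$

Invariance and uniqueness give $\phi s=s\oplus(B+C-A)$. Thus the defect

$$D=L(s)-L(q)-L(r)+L(p)$$

is invariant under every such flow.

In the mixture case, $\operatorname{div}(DY)=0$ for every compactly supported $Y$, which forces $D=0$. In the energy case, $\log(ps/(qr))$ is invariant up to an additive constant. That constant vanishes because the flow is the identity outside a compact set. All directional derivatives of this function therefore vanish, so it is constant. In both cases the table belongs to $\mathcal M_*$. ∎

### A.5 Proof of Corollary 4.2: Additive Energies Are Forced

The first condition excludes $\mathcal M_{\rm mix}$, because $q+r-p$ can be negative for a bounded triple.

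Under the second condition, let $a\ne a'$ and $b\neq b'$ be the two laws of $y_1$ and $y_2$. In latent coordinates,

$$p-q-r+s=(a-a')\otimes(b-b')\ne0,$$

which again excludes $\mathcal M_{\rm mix}$. Under either condition, $\mathcal M$ therefore has the same bounded tables as $\mathcal M_{\rm en}$.

A bounded family thus has all its two-factor tables in $\mathcal M$ exactly when all mixed second differences of $z\mapsto\log p(\cdot|z)$ vanish modulo constants. In that case the effect of changing one factor does not depend on the others. Changing the factors one at a time from a base point $z^0$ gives

$$p(x|z)\propto p(x|z^0)\prod_{i=1}^{d_z}\frac{p(x|z_i,z^0_{-i})}{p(x|z^0)},$$

which is an additive energy model. Conversely, these mixed differences vanish for every additive energy model. ∎
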